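# Data-processing constants of divergence matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\chi^2$-divergence matrix of $M$ probability measures decreases under Markov kernels in the Loewner order, but it is infinite without domination. We study what other codivergences can achieve if this inequality may lose a factor $C_M$. Among codivergences that are everywhere finite and locally equal to the Fisher metric, the infimum of the admissible factors is exactly $M/2$ for every even $M\ge 6$. It is approached by bounded codivergences whose diagonal is comparable to the squared Hellinger distance. We also prove two gap theorems on finite sample spaces with strictly positive reference measure. A codivergence that depends only on the joint law of the likelihood ratios either has $C_M=1$ for all $M$, or $C_M$ grows at least linearly. A locally Fisher codivergence with diagonal $O(1+\chi^2)$ and with $C_M<M/400$ for a single $M$ is the $\chi^2$-codivergence.

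## 1 Introduction

Processing the observations of an experiment should not create information. For Riemannian metrics this principle singles out the Fisher metric, while for divergences between two measures it leaves a large class. Codivergences, introduced by Derumigny and Schmidt-Hieber [1], lie between these two notions. A codivergence $D(P_0|P,Q)$ is a nonlinear version of an inner product of $P-P_0$ and $Q-P_0$. It assigns to $P_1,\dots,P_M$ the divergence matrix $\mathbf D(P_0|P_1,\dots,P_M)$ with entries $D(P_0|P_j,P_k)$.

By [1, Theorem 4.1], the inequality
$$
\mathbf D(KP_0|KP_1,\dots,KP_M)\preceq C\,\mathbf D(P_0|P_1,\dots,P_M)\tag{1}
$$
holds with $C=1$ for every Markov kernel $K$ if $D$ is the $\chi^2$-codivergence $\int (dP/dP_0)\,dQ-1$ and $P_0$ dominates the $P_j$. The Hellinger codivergence of [1] needs no domination, but no inequality of this type is given for it. Both matrices are used for lower bounds on the bias-variance trade-off [2]. Such arguments can often afford a constant factor, so one may hope that a moderate $C$ allows a codivergence that stays finite.

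In this article, we show that the price of finiteness is the factor $M/2$, exactly so for even $M\ge6$. The lower bound holds for every everywhere finite, locally Fisher codivergence, without assuming continuity or an integral form. The matching upper bound needs a new construction, because for the Hellinger codivergence no finite $C$ works even when $M=4$. We then show that a linear loss is typical. If a codivergence depends only on the law of the likelihood ratios, a factor $o(M)$ in (1) can be replaced by $1$ on finite sample spaces.

Regarding earlier work, uniqueness of the Fisher metric under exact invariance or monotonicity is due to Chentsov [3], with extensions in [4, 5]. These theorems take bilinearity as given, whereas we derive it from an approximate inequality. Hiai [6] characterized the entrywise maps that preserve the Loewner order; applied to $\chi^2$, they give further examples with $C=1$. Optimal constants in relaxed data-processing inequalities for certain scalar quantum divergences are computed in [7]. We know of no earlier bounds on the growth in $M$ of the constant in (1).

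Several of our tools are classical. Averaging a kernel over a group is standard in the study of Hilbert space embeddings [8], and our use of independent copies is in the spirit of Maurey's empirical method [9]. The construction combines truncated likelihood ratios, familiar from minimax testing [10], with ultrametrics and small powers of metrics [11, 12].

Section 2 states the results. Section 3 proves the lower bounds with explicit constants, and Section 4 treats invariant codivergences. Section 5 contains the construction, whose continuous version is analysed in the appendix.

*Notation:* We write $A\preceq B$ if $B-A$ is positive semi-definite. For measures with densities $p,q$, we set $\|P-Q\|_1=\int|p-q|$ and $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. The uniform distribution on a finite set $A$ is $U_A$.

## 2 Data-processing constants

### 2.1 Framework and definition

A *codivergence* assigns, on every sample space, a value $D(P_0|P,Q)\in\mathbb R\cup\{+\infty\}$ to each triple of probability measures, such that

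1. $D(P_0|P,Q)=D(P_0|Q,P)$;
2. $D(P_0|P,P)\ge0$, with equality for $P=P_0$;
3. there is a bilinear map $\mathcal B_{P_0}$ on the signed measures with mass zero and bounded $P_0$-density for which
$$
D(P_0|P_0+t\mu,P_0+s\tilde\mu)=ts\,\mathcal B_{P_0}(\mu,\tilde\mu)+o(t^2+s^2).
$$

This is [1, Definition 2.2] with the largest possible expansion domain. The map $\mathcal B_{P_0}$ is symmetric by property 1. We call $D$ *locally Fisher* if $\mathcal B_{P_0}(\mu,\tilde\mu)=\int(d\mu/dP_0)\,d\tilde\mu$.

A probability measure is called *positive* if its sample space is finite and every point has positive mass. **We assume throughout that $D(P_0|\cdot,\cdot)$ is finite for positive $P_0$.** We say that $D$ is

- *bilinear* if $D(P_0|P,Q)=\mathcal B_{P_0}(P-P_0,Q-P_0)$ for all positive $P_0$ and all $P,Q$;
- *invariant* if, for positive $P_0$, the value $D(P_0|P,Q)$ depends only on the law of $(dP/dP_0,dQ/dP_0)$ under $P_0$.

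**Definition 2.1.** The *data-processing constant* $C_M(D)$ is the smallest $C\ge1$ such that (1) holds whenever $P_0$ and $KP_0$ are positive. It is $+\infty$ if there is no such $C$.

Passing to submatrices shows that $C_M(D)$ is non-decreasing in $M$. All lower bounds concern this weak form of (1). The upper bounds hold *without restriction*, meaning for all measurable spaces, probability measures and Markov kernels.

### 2.2 Codivergences that stay finite

**Theorem 2.2.** *Assume that $\mathcal B_{P_0}\neq0$ for some positive $P_0$. Assume also that there are $\varepsilon\in(0,1]$ and $\Gamma<\infty$ such that*
$$
D(P_0|P,P)\le\Gamma\quad\text{for all positive }P_0\text{ and all }P\ge(1-\varepsilon)P_0.\tag{2}
$$
*Then $C_M(D)\ge\frac2M\lfloor M^2/4\rfloor$ for every $M$.*

**Theorem 2.3.** *Let $0<\delta\le1$.*

*(i) There is a bounded, invariant, locally Fisher codivergence that satisfies (1) without restriction with $C=(1+\delta)M/2$, simultaneously for all $M\ge6$. Its diagonal satisfies*
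$$
H^2(P_0,P)\le D(P_0|P,P)\le 72\,\delta^{-1}H^2(P_0,P).
$$

*(ii) For each fixed $M\ge6$, there is a bounded, invariant, locally Fisher codivergence that is jointly continuous in total variation and satisfies (1) without restriction with $C=(1+\delta)M/2$.*

The codivergence in (i) is discontinuous. Part (ii) shows that, for a given $M\ge 6$, the same constant is available with continuity.

**Corollary 2.4.** *For $M\ge6$, let $C_M^*$ be the infimum of all $C\ge1$ for which some everywhere finite, locally Fisher codivergence satisfies (1) without restriction. Then $C_M^*=M/2$ for even $M$, and $M/2-1/(2M)\le C_M^*\le M/2$ for odd $M$.*

*Proof.* By the two theorems, it suffices to check (2) for such a codivergence. Fix $Q_0,Q_1$ and a set $S$ with $Q_0(S)=0$ and $Q_1(S)=\varepsilon>0$. Let $K$ draw from $Q$ on $S$ and from $P_0$ outside $S$. Then $KQ_0=P_0$ and $KQ_1=(1-\varepsilon)P_0+\varepsilon Q$. Hence (2) holds with $\Gamma=C\,D(Q_0|Q_1,Q_1)$. ∎

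The proof shows that finiteness at a single non-dominated pair already forces the lower bound.

### 2.3 Gap theorems

A linear lower bound persists far beyond condition (2).

**Theorem 2.5.** *Assume that, for some $\beta\in[0,2)$ and $\Gamma<\infty$,*
$$
D(P_0|P,P)\le\Gamma\big(1+\chi^2(P_0|P,P)\big)^\beta\quad\text{for all positive }P_0\text{ and all }P.\tag{3}
$$
*If $D$ is not bilinear, then for every $M$,*
$$
C_M(D)\ge c_\beta(M-11),\qquad c_\beta:=\tfrac1{16}\big(2^{-\beta/2}-\tfrac12\big)^2 .
$$

Since $c_1>1/374$ and $C_M(D)\ge1$, the case $\beta=1$ gives $C_M(D)\ge M/400$. Thus a locally Fisher codivergence satisfying (3) with $\beta=1$ and $C_M(D)<M/400$ for one $M$ equals $\chi^2$ at all positive $P_0$.

For invariant codivergences, no growth condition is needed.

**Theorem 2.6.** *If $D$ is invariant, then either $C_M(D)=1$ for all $M$, or there is $c=c(D)>0$ such that $C_M(D)\ge cM$ for all $M$.*

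By Theorem 2.3(i), the order $M$ is optimal in both theorems. The first example below shows that a constant independent of $D$ is impossible at $\beta=2$. The second concerns the two classes of [1],
$$
V_\phi(P_0|P,Q)=\operatorname{Cov}_{P_0}\Big(\phi\big(\tfrac{dP}{dP_0}\big),\phi\big(\tfrac{dQ}{dP_0}\big)\Big),\qquad
R_\phi(P_0|P,Q)=\frac{V_\phi(P_0|P,Q)}{E_{P_0}\phi(\frac{dP}{dP_0})\;E_{P_0}\phi(\frac{dQ}{dP_0})}.
$$

**Proposition 2.7.** *(i) For $\delta>0$, the invariant, locally Fisher codivergence*
$$
D(P_0|P,Q)=\chi^2(P_0|P,Q)+\chi^2(P_0|P,Q)^2+\delta\,\chi^2(P_0|P,P)\,\chi^2(P_0|Q,Q)
$$
*satisfies the bound (3) with $\beta=2$, and $cM\le C_M(D)\le1+\delta M$ for some $c>0$ and all $M$.*

*(ii) Let $\phi\ge0$ have a second order Taylor expansion at $1$, with $\phi(1)=1$. Let $D=V_\phi$, or let $D=R_\phi$ with $\phi>0$ on $(0,\infty)$. Then $C_4(D)=\infty$, unless $D=\phi'(1)^2\chi^2$ at all positive $P_0$. In particular, $C_4=\infty$ for the Hellinger codivergence, which is $R_\phi$ with $\phi(x)=\sqrt x$.*

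## 3 Lower bounds with explicit constants

### 3.1 Symmetrization

Suppose that $C:=C_M(D)<\infty$ with $M\ge2$. We work with formal linear combinations $w=\sum_jv_j[P_j]$ of probability measures. Set $Kw=\sum_jv_j[KP_j]$, and extend $([P],[Q])_{P_0}:=D(P_0|P,Q)$ bilinearly. With $\|w\|_{P_0}^2:=(w,w)_{P_0}$, inequality (1) reads
$$
\|Kw\|_{KP_0}^2\le C\|w\|_{P_0}^2
$$
for $w$ with at most $M$ terms.

The kernel onto a one-point space shows that the form is positive semi-definite on the span of any $M$ symbols. The Cauchy–Schwarz inequality therefore applies whenever at most $M$ symbols are involved. In particular, $D(P_0|P_0,Q)=0$.

Let $U$ be uniform on $\{1,\dots,N\}$. Averaging over all permutations $\pi$ of this set, define
$$
(w,w')_N:=\frac1{N!}\sum_\pi(\pi w,\pi w')_U .
$$
This form is permutation invariant and positive semi-definite on the span of any $M$ symbols.

**Lemma 3.1.** *Let $w$ have at most $M$ terms.*

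*(a) If $KU$ is positive, then $\|Kw\|_{KU}^2\le C\|w\|_N^2$.*

*(b) If $KU=U$, then $\|Kw\|_N^2\le C\|w\|_N^2$.*

*(c) Let $P_0$ be positive, let $Q_1,\dots,Q_4$ be probability measures on the same space, and let $L>4/\min_xP_0(x)$ be an integer. If $B_1,\dots,B_4$ are disjoint sets of size $N/L$, there is a kernel with $KU=P_0$ and $KU_{B_i}=Q_i$ for all $i$.*

*Proof.* For (a), apply (1) to $\pi w$ and the kernel $K\pi^{-1}$, and average over $\pi$. For (b), apply (a) to $\pi K$ and average again. For (c), let $K$ draw from $Q_i$ on $B_i$ and from $(P_0-L^{-1}\sum_iQ_i)/(1-4/L)$ elsewhere. ∎

### 3.2 Proof of Theorem 2.2

The claim is trivial for $M\le2$. Let $M\ge3$, $M_1=\lceil M/2\rceil$ and $M_2=\lfloor M/2\rfloor$, so that $M_1M_2=\lfloor M^2/4\rfloor$. Suppose that $\vartheta:=CM/(2M_1M_2)<1$.

Put $P_A=(1-\varepsilon)U+\varepsilon U_A$. For disjoint sets $A,A'$ of size $a$, define
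$$
b(a):=\tfrac12\big\|[P_A]-[P_{A'}]\big\|_N^2 .
$$
By (2), $b(a)\le2\Gamma$. For disjoint sets $A_1,\dots,A_M$ of size $a$, the Gram matrix of the $[P_{A_j}]$ has constant diagonal and constant off-diagonal entries. Hence
$$
\Big\|\sum_jv_j[P_{A_j}]\Big\|_N^2=b(a)\sum_jv_j^2\qquad\text{if }\sum_jv_j=0 .
$$

Assume $2M_1a\le N$ and take disjoint sets $B,B'$ of size $M_1a$. Place $M_1$ of the $A_j$ in $B$, with $v_j=1/M_1$, and the other $M_2$ in $B'$, with $v_j=-1/M_2$. Let $K$ resample uniformly within $B$ and within $B'$, and fix all other points. It preserves $U$ and maps the combination to $[P_B]-[P_{B'}]$. Lemma 3.1(b) gives
$$
2b(M_1a)\le C\,b(a)\Big(\frac1{M_1}+\frac1{M_2}\Big),\qquad\text{that is,}\qquad b(M_1a)\le\vartheta\, b(a).
$$

Now fix a positive $P_0$, any $Q$, and $L$ as in Lemma 3.1(c). With $N=LM_1^k$, iteration yields $b(N/L)\le2\Gamma\vartheta^k$. Apply Lemma 3.1(c) with $Q_1=Q$ and $Q_2=Q_3=Q_4=P_0$, and then Lemma 3.1(a). For $P=(1-\varepsilon)P_0+\varepsilon Q$, we obtain
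$$
D(P_0|P,P)=\big\|[P]-[P_0]\big\|_{P_0}^2\le4C\Gamma\vartheta^k\longrightarrow0\qquad(k\to\infty).
$$
These measures $P$ fill a neighborhood of $P_0$. Thus $\mathcal B_{P_0}=0$ for every positive $P_0$, a contradiction. ∎

### 3.3 Second differences

For disjoint sets $A_1,\dots,A_4$ of size $a$, define
$$
\Delta(A_1,\dots,A_4):=[U_{A_1\cup A_3}]-[U_{A_1\cup A_4}]-[U_{A_2\cup A_3}]+[U_{A_2\cup A_4}].
$$
The number $r_N(a):=\|\Delta(A_1,\dots,A_4)\|_N^2$ does not depend on the choice of the sets.

**Lemma 3.2.** *If $C_4(D)<\infty$ and $\inf_ar_{La}(a)=0$ for every integer $L\ge5$, then $D$ is bilinear.*

*Proof.* Fix a positive $P_0$ and any $P$. Use Lemma 3.1(c) with $Q_1=Q_3=P$ and $Q_2=Q_4=P_0$. The kernel maps $\Delta(B_1,\dots,B_4)$ to
$$
w=[P]-2\big[\tfrac12(P+P_0)\big]+[P_0],
$$
so $\|w\|_{P_0}=0$ by Lemma 3.1(a). Cauchy–Schwarz gives $(w,[Q])_{P_0}=0$, which means $D(P_0|P,Q)=2D(P_0|\frac12(P+P_0),Q)$. Iterating in both arguments,
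$$
D(P_0|P,Q)=4^kD\big(P_0\,\big|\,P_0+2^{-k}(P-P_0),\,P_0+2^{-k}(Q-P_0)\big).
$$
The right-hand side tends to $\mathcal B_{P_0}(P-P_0,Q-P_0)$. ∎

*Proof of Proposition 2.7(ii).* Let $f_{ij}$ be the $U$-density of $U_{A_i\cup A_j}$. Then $\phi(f_{13})-\phi(f_{14})-\phi(f_{23})+\phi(f_{24})=0$ pointwise, and the four terms $\phi(f_{ij})$ have the same mean. Hence $r_N(a)=0$ for both $V_\phi$ and $R_\phi$. If $C_4(D)<\infty$, Lemma 3.2 shows that $D$ is bilinear. By [1, Proposition 2.5], its bilinear map is $\phi'(1)^2$ times the Fisher metric.

The Hellinger codivergence satisfies (2) with $\varepsilon=1/2$ and $\Gamma=1$, so it is not $\chi^2/4$. ∎

The next lemma compares second differences at two scales.

**Lemma 3.3.** *Let $n\ge3$, $M\ge8n$ and $C=C_M(D)<\infty$. If $4^n$ divides $a$ and $8a\le N$, then*
$$
r_N(2a)\le\vartheta^2\,r_N(a),\qquad\vartheta:=\frac12+2\sqrt{\frac C{2n-1}} .
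$$

*Proof.* Write $r=r_N(2a)$ and $r'=r_N(a)$. Take disjoint sets $B_1,\dots,B_4$ of size $2a$, and set $\Delta=\Delta(B_1,\dots,B_4)$. Identify each $B_i$ with $\{0,1\}^{2n}\times\{1,\dots,2a/4^n\}$, and call the binary coordinates $x_1,\dots,x_{2n}$.

Let $\Delta^l$ be the second difference built from the subsets $\{x_l=1\}$ of the $B_i$, so that $\|\Delta^l\|_N^2=r'$. Permuting coordinates shows that
$$
t:=(\Delta^l,\Delta)_N\qquad\text{and}\qquad s:=(\Delta^l,\Delta^{l'})_N\quad(l\ne l')
$$
do not depend on the indices. We bound $t$ and $r-t$ separately.

For $g,h\in\{0,1\}$, build $\Delta_{gh}$ from the subsets $\{x_1=g\}$ of $B_1,B_2$ and the subsets $\{x_1=h\}$ of $B_3,B_4$. Flipping $x_1$ on $B_1\cup B_2$ or on $B_3\cup B_4$ fixes $\Delta$, so $(\Delta_{gh},\Delta)_N=t$ for all $g,h$.

If $g\ne g'$, exchanging the subsets $\{x_1=g\}$ of $B_1$ and $B_2$ changes the sign of $\Delta_{gh}$ and fixes $\Delta_{g'h'}$. The same argument applies to $B_3,B_4$ if $h\neq h'$. The four $\Delta_{gh}$ are therefore orthogonal. Cauchy–Schwarz, on $20\le M$ symbols, gives
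$$
4t=\Big(\sum_{g,h}\Delta_{gh},\Delta\Big)_N\le2\sqrt{r'r}.\tag{4}
$$

Next, $\|\sum_l\Delta^l\|_N^2\ge0$ implies $s\ge-r'/(2n-1)$. The combination $w=\sum_{l\le n}\Delta^l-\sum_{l>n}\Delta^l$ has $8n$ terms, and
$$
\|w\|_N^2=2n(r'-s)\le\frac{4n^2r'}{2n-1}.
$$
Let $K$ resample $x_{n+1},\dots,x_{2n}$ uniformly on each $B_i$ and fix all other points. Then $KU=U$ and $Kw=\sum_{l\le n}\Delta^l-n\Delta$. By Cauchy–Schwarz and Lemma 3.1(b),
$$
n(r-t)=-(Kw,\Delta)_N\le2n\sqrt{\frac{C\,r'r}{2n-1}} .\tag{5}
$$
Together, (4) and (5) give $r\le\vartheta\sqrt{r'r}$. ∎

*Proof of Theorem 2.5.* Since $c_\beta\le1/64$, we may assume $M\ge24$ and $C=C_M(D)<\infty$. Let $n=\lfloor M/8\rfloor$, $L\ge5$ and $N=L\,2^k4^n$.

Each measure $P$ occurring in $r_N(4^n)$ has $1+\chi^2(U|P,P)=L2^{k-1}$. Applying Lemma 3.3 $k$ times, then the triangle inequality and (3), yields
$$
r_N(N/L)\le\vartheta^{2k}r_N(4^n)\le16\,\Gamma L^\beta\,(2^\beta\vartheta^2)^k .
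$$
If $\vartheta<2^{-\beta/2}$, this tends to zero as $k\to\infty$, and $D$ is bilinear by Lemma 3.2. Otherwise,
$$
C\ge\frac{2n-1}4\Big(2^{-\beta/2}-\frac12\Big)^2\ge c_\beta(M-11),
$$
because $8n\ge M-7$. ∎

## 4 Invariant codivergences

Let $D$ be invariant. Non-negative random variables $Z,W$ with mean one on a finite probability space are likelihood ratios of two probability measures. We write $D(Z,W)$ for the codivergence of these measures. It depends only on the law of $(Z,W)$.

**Lemma 4.1.** *Let $Y$ be a random variable on the same space such that $W$ is a function of $Y$, and let $\bar Z=E[Z|Y]$. If $n\ge2$ and $C_{2n}(D)<\infty$, then*
$$
n\big(D(Z,W)-D(\bar Z,W)\big)^2\le4\,C_{2n}(D)\,D(Z,Z)\,D(W,W).
$$

*Proof.* Given $Y$, let $Z_1,\dots,Z_{2n}$ be conditionally independent copies of $Z$. Take as reference measure the law of $(Y,Z_1,\dots,Z_{2n})$ on its support. By invariance, $w=\sum_{l\le n}[Z_l]-\sum_{l>n}[Z_l]$ satisfies
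$$
\|w\|^2=2n\big(D(Z_1,Z_1)-D(Z_1,Z_2)\big)\le4n\,D(Z,Z).
$$
Let $K$ delete $Z_{n+1},\dots,Z_{2n}$. It replaces each likelihood ratio by its conditional expectation given $(Y,Z_1,\dots,Z_n)$. Thus $Kw=\sum_{l\le n}[Z_l]-n[\bar Z]$, and
$$
(Kw,[W])=n\big(D(Z,W)-D(\bar Z,W)\big).
$$
Apply Cauchy–Schwarz, on $n+2\le2n$ symbols, and then (1). ∎

*Proof of Theorem 2.6.* If some $C_M(D)$ is infinite, so are all later ones, and the second alternative holds. Assume therefore that all are finite. Then divergence matrices of every size are positive semi-definite.

If $D(Z,W)\ne D(\bar Z,W)$ for some choice in Lemma 4.1, then $C_{2n}(D)\ge c'n$ for all $n\ge2$ and some $c'>0$. Monotonicity in $M$ gives the second alternative.

Otherwise, $D(Z,W)=D(\bar Z,W)$ always holds. Given $P_0,\dots,P_M$ and $K$, let $X\sim P_0$ and draw $Y$ from $K$ at $X$. Put $Z_j=(dP_j/dP_0)(X)$, so that $\bar Z_j=(dKP_j/dKP_0)(Y)$. Since $D(Z_j,\bar Z_k)=D(\bar Z_j,\bar Z_k)$,
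$$
0\le\Big\|\sum_jv_j\big([Z_j]-[\bar Z_j]\big)\Big\|^2=\sum_{j,k}v_jv_kD(Z_j,Z_k)-\sum_{j,k}v_jv_kD(\bar Z_j,\bar Z_k).
$$
This is (1) with $C=1$. ∎

Below, $\mathsf K g:=dK(gP_0)/dKP_0$ denotes the conditional expectation operator of $K$. It is a contraction from $L^p(P_0)$ to $L^p(KP_0)$ for $p=1,2$.

*Proof of Proposition 2.7(i).* The growth bound is immediate. Let $h_j=dP_j/dP_0-1$, and consider the operator $A=\sum_jv_jh_j\otimes h_j$ on $L^2(P_0)$. With the Hilbert–Schmidt norm,
$$
v^\top\mathbf Dv=\Big\|\sum_jv_jh_j\Big\|_2^2+\|A\|_{\rm HS}^2+\delta(\operatorname{tr}A)^2 .
$$
The kernel replaces $h_j$ by $\mathsf Kh_j$ and $A$ by $\mathsf KA\mathsf K^*$, so the first two terms do not increase. As the rank is at most $M$, we have $(\operatorname{tr}\mathsf KA\mathsf K^*)^2\le M\|A\|_{\rm HS}^2$. Hence $C_M(D)\le1+\delta M$.

For the lower bound, take $Z,W$ independent and non-constant, and $Y=W$. Then $D(Z,W)=\delta\operatorname{Var}(Z)\operatorname{Var}(W)>0=D(\bar Z,W)$, and Lemma 4.1 applies. ∎

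## 5 Construction of bounded codivergences

We truncate the $\chi^2$-codivergence and add a second kernel that absorbs the truncation error. This second kernel determines the constant.

### 5.1 Ultrametric kernels

Metrics and ultrametrics may vanish between distinct points in what follows. For a metric $d$ on $\{0,\dots,M\}$, define
$$
G_d(j,k):=d_{j0}+d_{k0}-d_{jk}-\tfrac12\min(d_{j0},d_{k0}).\tag{6}
$$
Row and column $0$ vanish, so we also regard $G_d$ as an $M\times M$ matrix.

Let $d$ be an ultrametric. For $s\ge0$, the relation $d_{jk}\le s$ is an equivalence relation. Let $\mathcal I_s$ be the set of its classes that do not contain $0$.

Replace $d_{jk}$ by $\mathbf 1\{d_{jk}>s\}$ in (6). The result is $0$ if $j$ or $k$ is in the class of $0$, and $\frac12+\mathbf 1\{d_{jk}\le s\}$ otherwise. Integrating over $s$, with $v(I)=\sum_{j\in I}v_j$, we get
$$
v^\top G_dv=\int_0^\infty\Big[\sum_{I\in\mathcal I_s}v(I)^2+\frac12\Big(\sum_{I\in\mathcal I_s}v(I)\Big)^2\Big]ds .\tag{7}
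$$

**Lemma 5.1.** *If $M\ge6$ and $d'\le d$ are ultrametrics on $\{0,\dots,M\}$, then $G_{d'}\preceq\frac M2G_d$.*

*Proof.* We compare the integrands in (7) at a fixed $s$. Every $d'$-class is a union of $d$-classes. Take orthonormal vectors $e_*$ and $e_J$, where $J$ runs over the $d'$-classes not containing $0$. For $I\in\mathcal I_s$, put $z_I=e_J+e_*/\sqrt2$ if $I\subset J$, and $z_I=0$ if $I$ lies in the $d'$-class of $0$. The integrand for $d'$ equals $\|\sum_Iv(I)z_I\|^2$.

We may assume $\mathcal I_s\neq\emptyset$. Let $y$ be a unit vector, and let $z,z'$ maximize and minimize $\langle y,z_I\rangle$ among the $z_I$. Set
$$
c=\tfrac12\langle y,z+z'\rangle,\qquad h=\tfrac12\langle y,z-z'\rangle .
$$
Then $|\langle y,z_I\rangle-c|\le h$ for each of the at most $M$ classes. Splitting off $c\sum_Iv(I)$ and applying Cauchy–Schwarz gives
$$
\Big\langle y,\sum_Iv(I)z_I\Big\rangle^2\le(Mh^2+2c^2)\Big[\sum_Iv(I)^2+\frac12\Big(\sum_Iv(I)\Big)^2\Big].
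$$
It remains to show $Mh^2+2c^2\le M/2$. There are three cases.

- If $z=z'$, then $h=0$ and $2c^2\le3\le M/2$.
- If exactly one of $z,z'$ is zero, then $h^2=c^2\le3/8$, and $3(M+2)/8\le M/2$.
- Otherwise, $z-z'$ and $z+z'$ are orthogonal, with squared norms $2$ and $4$. Hence $2h^2+c^2\le1$, and $Mh^2+2c^2\le\max(M/2,2)=M/2$. ∎

### 5.2 Truncation

Fix $P_0$ on any measurable space. With densities taken with respect to a common dominating measure, define
$$
g_P:=\min(p/p_0,2),\qquad\sigma(P):=\int(p-2p_0)_+=1-\int g_P\,dP_0,
$$
$$
T(P_0|P,Q):=\int(g_P-1)(g_Q-1)\,dP_0,\qquad m(P,Q):=\tfrac12\min\big(\sigma(P)+\sigma(Q),\|P-Q\|_1\big).
$$
Since $|\sigma(P)-\sigma(Q)|\le\|P-Q\|_1$, the function $m$ is a metric with values in $[0,1]$. After applying a kernel $K$, all these quantities are taken relative to $KP_0$. The resulting matrices and metrics are marked with a prime.

**Lemma 5.2.** *Neither $\sigma$ nor $m$ increases under $K$. The functions $\xi_P:=g_{KP}-\mathsf Kg_P$ satisfy $\xi_{P_0}=0$ and, in $L^2(KP_0)$,*
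$$
\|\xi_P\|_2^2\le2\sigma(P),\qquad\|\xi_P-\xi_Q\|_2^2\le8m(P,Q).
$$
*Moreover,*
$$
v^\top\mathbf T'v\le2\,v^\top\mathbf Tv+2\Big\|\sum_jv_j\xi_{P_j}\Big\|_2^2 .\tag{8}
$$

*Proof.* The measure $K(g_PP_0)$ is bounded above by both $KP$ and $2KP_0$. Therefore $0\le\xi_P\le2$, and
$$
\|\xi_P\|_1=\sigma(P)-\sigma(KP).
$$
This proves the monotonicity of $\sigma$, and hence of $m$, as well as the first bound and $\xi_{P_0}=0$.

Truncation, $K$ and $\mathsf K$ are $L^1$-contractions, so
$$
\|\xi_P-\xi_Q\|_1\le\min\big(\sigma(P)+\sigma(Q),\,2\|P-Q\|_1\big)\le4m(P,Q).
$$
Together with $|\xi_P-\xi_Q|\le2$, this gives the second bound. Finally, (8) follows from $g_{KP}-1=\mathsf K(g_P-1)+\xi_P$. ∎

### 5.3 Proof of Theorem 2.3(i)

Let $\lambda=8/\delta$ and define
$$
D(P_0|P,Q):=T(P_0|P,Q)+\lambda\min\big(\sigma(P),\sigma(Q)\big)\big(\tfrac12+\mathbf 1\{P=Q\}\big).
$$
This expression is symmetric, bounded, invariant and non-negative on the diagonal. It equals $\chi^2(P_0|P,Q)$ if $P,Q\le2P_0$. Thus $D$ is a locally Fisher codivergence.

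Its matrix is $\mathbf T+\lambda G_d$ for the ultrametric
$$
d_{jk}=\max\big(\sigma(P_j),\sigma(P_k)\big)\,\mathbf 1\{P_j\ne P_k\},
$$
and $d'\le d$ by Lemma 5.2.

To bound the last term in (8), add up the coefficients of equal measures, so that $P_1,\dots,P_M$ may be assumed distinct. The kernel $\min(\sigma(P),\sigma(Q))$ is positive semi-definite, and hence
$$
\Big\|\sum_jv_j\xi_{P_j}\Big\|_2^2\le2M\sum_jv_j^2\sigma(P_j)\le2M\,v^\top G_dv .
$$
For $M\ge6$, inequality (8) and Lemma 5.1 now yield
$$
v^\top\mathbf D'v\le2\,v^\top\mathbf Tv+\Big(4M+\frac{\lambda M}2\Big)v^\top G_dv\le(1+\delta)\frac M2\,v^\top\mathbf Dv .
$$

It remains to compare the diagonal with $H^2$. Let $x=p/p_0$. The $P_0$-integrand of $D(P_0|P,P)$ is $(\min(x,2)-1)^2+\frac32\lambda(x-2)_+$.

- For $x\le2$, it lies between $(\sqrt x-1)^2$ and $6(\sqrt x-1)^2$.
- For $x\ge2$, it lies between $x-1$ and $\frac32\lambda(x-1)$, and $(\sqrt x-1)^2\le x-1\le6(\sqrt x-1)^2$.

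The singular mass of $P$ enters $D$ with weight $\frac32\lambda$ and $H^2$ with weight $1$. Altogether, $H^2(P_0,P)\le D(P_0|P,P)\le9\lambda H^2(P_0,P)$. ∎

## 6 Conclusion

The data-processing inequality of [1] cannot be extended to an everywhere finite, locally Fisher codivergence at a cost independent of the number of measures. For even $M\ge6$, the infimum of the cost is $M/2$. For invariant codivergences on finite spaces, no growth rate lies between the exact inequality and a linear loss.

We have not determined $C_M^*$ exactly for odd or small $M$, and the constant $c_\beta$ has not been optimized. It is also open whether a single bounded, continuous, locally Fisher codivergence can have $C_M=O(M)$, since the example in Theorem 2.3(ii) depends on $M$.

## Appendix A: Proof of Theorem 2.3(ii)

Let $m$ be a metric on $\{0,\dots,M\}$. Define $u_{jk}$ as the minimum, over all chains from $j$ to $k$, of the longest step. Then $u$ is an ultrametric, $u\le m\le Mu$, and $u$ is monotone in $m$. In a minimum spanning tree for $m$, the value $u_{jk}$ is the largest edge length on the path from $j$ to $k$ [11].

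Fix such a tree. Write its edges as $e=(a,b)$, with $a$ the endpoint farther from $0$ in the tree, and put $\ell_e=m_{ab}=u_{ab}$. For $v\in\mathbb R^M$, let $v_e$ be the sum of the $v_j$ over the vertices that $e$ separates from $0$. Every function $F$ with $F(0)=0$ then satisfies
$$
\sum_jv_jF(j)=\sum_{e=(a,b)}v_e\big(F(a)-F(b)\big).\tag{9}
$$

**Lemma A.1.** *Let $0<\theta\le1$, $\eta=\max(\theta,M^\theta-1)$ and $S=v^\top G_{u^\theta}v$. Then*
$$
\Big(\sum_e|v_e|\ell_e^{\theta/2}\Big)^2\le M^3S\qquad\text{and}\qquad\big|v^\top G_{m^\theta}v-S\big|\le5\eta M^3S .
$$

*Proof.* For $s<\ell_e^\theta$, the vertices separated from $0$ by $e$ form a union of classes in $\mathcal I_s$ for the ultrametric $u^\theta$. Thus $v_e^2\le M\sum_{I\in\mathcal I_s}v(I)^2$, and (7) gives $v_e^2\ell_e^\theta\le MS$. There are $M$ edges, which proves the first bound.

Fix an edge $e=(a,b)$ of length $\ell$ and a vertex $c$. By (6),
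$$
G_d(a,c)-G_d(b,c)=[d_{a0}-d_{b0}]-[d_{ac}-d_{bc}]-\tfrac12\big[\min(d_{a0},d_{c0})-\min(d_{b0},d_{c0})\big].
$$
We claim that each bracket changes by at most $\eta\ell^\theta$ when $d=u^\theta$ is replaced by $d=m^\theta$. Consider the second bracket.

- If $u_{ac}>\ell$, then $u_{bc}=u_{ac}$, so the bracket vanishes for $u^\theta$. The numbers $m_{ac},m_{bc}$ exceed $\ell$ and differ by at most $\ell$. The mean value theorem gives $|m_{ac}^\theta-m_{bc}^\theta|\le\theta\ell^\theta$.
- If $u_{ac}\le\ell$, then $u_{bc}\le\ell$. Since $u\le m\le Mu$, both terms increase by an amount in $[0,(M^\theta-1)\ell^\theta]$.

The first bracket is the case $c=0$. For the third, distinguish $u_{a0}>\ell$ and $u_{a0}\le\ell$ in the same way. In the former case, use that the minimum is $1$-Lipschitz. In the latter, both minima for $u$ are at most $\ell$ and grow by at most the factor $M$ when $u$ is replaced by $m$. This proves the claim.

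Let $E=G_{m^\theta}-G_{u^\theta}$. For edges $e=(a,b)$ and $f=(a',b')$, the claim and the symmetry of $E$ give
$$
|E(a,a')-E(b,a')-E(a,b')+E(b,b')|\le5\eta\min(\ell_e,\ell_f)^\theta\le5\eta(\ell_e\ell_f)^{\theta/2}.
$$
Applying (9) in both arguments of $E$ and using the first bound yields the second. ∎

*Proof of Theorem 2.3(ii).* With $m$ from Section 5.2, define
$$
D(P_0|P,Q):=T(P_0|P,Q)+\lambda\Big[m(P,P_0)^\theta+m(Q,P_0)^\theta-m(P,Q)^\theta-\tfrac12\min\big(m(P,P_0),m(Q,P_0)\big)^\theta\Big].
$$
This is symmetric, bounded, invariant and non-negative on the diagonal. It equals $\chi^2$ for $P,Q\le2P_0$, so it is a locally Fisher codivergence.

The functions $\sigma$ and $m$ are Lipschitz in all measures involved. So is $T$. Indeed, its integrand is $p_0\psi(p/p_0)\psi(q/p_0)$ with $\psi(x)=\min(x,2)-1$. This is a Lipschitz function of $(p_0,p,q)$, because $\psi$, $\psi'$ and $x\psi'(x)$ are bounded. Hence $D$ is jointly continuous in total variation.

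Choose $\theta$ so small that $\tau:=5\eta M^3<1$, and apply Lemma A.1 to $m_{jk}=m(P_j,P_k)$. It gives
$$
v^\top\mathbf Dv\ge v^\top\mathbf Tv+\lambda(1-\tau)S .
$$
Since $m'\le m$, we have $u'\le u$. Lemmas A.1 and 5.1 then give
$$
v^\top G_{(m')^\theta}v\le(1+\tau)\,v^\top G_{(u')^\theta}v\le(1+\tau)\frac M2S .
$$
By (9), Lemma 5.2 and $\ell_e\le\ell_e^\theta$,
$$
\Big\|\sum_jv_j\xi_{P_j}\Big\|_2^2\le8\Big(\sum_e|v_e|\ell_e^{\theta/2}\Big)^2\le8M^3S .
$$
Combining these bounds with (8), inequality (1) holds without restriction with
$$
C=\frac{(1+\tau)M/2+16M^3/\lambda}{1-\tau}.
$$
This is at most $(1+\delta)M/2$ once $\theta$ is small and $\lambda$ is large. ∎
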